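\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Nearly optimal consumption from a L\'evy-driven cash flow with delay.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon logarithmic consumption from the cash flow
$dX(t)=X(t-\delta)dL(t)-c(t)dt$, where $L$ is a L\'evy process, the initial
history is constant and $X$ has to stay positive. Admissible controls exist if
and only if $L$ is a driftless subordinator plus a drift $b\geq-1/(e\delta)$.
For every such non-deterministic $L$ with finite mean, we find the value up to
an error that is bounded uniformly in the constant discount rate $\alpha$, and
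a consumption rule that is optimal up to a fraction $O(\alpha)$ of the initial
capital. In the same class, the pathwise adjoint process has the law of the
reciprocal of the uncontrolled flow, started in the infinite past, if and only
if $L$ is a gamma process. For gamma noise the invariant law and the growth
rate are obtained in closed form.
\end{abstract}

\textsf{[2020]MSC: 93E20; 34K50; 60G51; 37H15; 91G10}

\section{Introduction}

Agram and \O ksendal \cite{AO} illustrate their maximum principles with a
problem of consumption from a cash flow whose returns, including their random
part, are proportional to the capital held $\delta$ time units earlier. They
solve it for logarithmic recursive utility and $\delta=0$. The solution rests
on one identity: for a constant discount rate $\alpha$, the adjoint process is
a deterministic function of time divided by the cash flow. This gives the rule
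$c=\alpha X$.

In this paper we ask what is left of the problem, the rule and the identity
when $\delta>0$. We take constant coefficients, so that the noise is a L\'evy
process $L$, a constant initial history $x$, a constant discount rate and full
information.

The explicit solutions of stochastic consumption problems with delay that we
know of rely on a reduction to finite dimension, see \cite{EOS}, \cite{LR} and
the benchmarks in \cite{HH}. They do not cover the noise coefficient
$X(t-\delta)$. The deterministic time-to-build model is solved in \cite{BFG}.

For uncontrolled equations with delay in a Brownian noise coefficient, mean
square behaviour is characterized in \cite{AMR} and \cite{AT}. Scheutzow
\cite{Sc} proves that $dX(t)=X(t-1)dB(t)$ has an almost sure growth rate and a
unique invariant law for its normalized segment, but neither is explicit.
Recent bounds on growth rates with the delay in the drift are in \cite{BS}.

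We obtain three answers.

First, admissible controls exist exactly when $L$ is a driftless subordinator
plus a drift $b$ with $b\delta\geq-1/e$ (Theorem \ref{th:adm}). In particular a
Brownian component, or negative jumps of any size, make the problem empty for
every $\delta>0$.

Second, throughout this range, boundary included, if $L$ is not deterministic
and has finite mean, then the value is
\[
\frac{\Lambda}{\alpha^{2}}+\frac{\ln(\alpha x)-1+\delta\Lambda-\ell}{\alpha}+O(1)
\]
uniformly in $\alpha$ and $x$ (Theorem \ref{th:value}). Here $\Lambda$ is the
growth rate of the uncontrolled flow. The constant $\ell>0$ is a Jensen gap
which appears only when noise and delay are both present. We construct a rule
that loses $O(1)$, whereas for $b\geq0$ the rule $c=\alpha X$ loses an amount
of order $1/\alpha$ as $\alpha\to0$. We do not identify an exact optimizer for
fixed $\alpha$.

Third, under the same assumptions, the identity between the adjoint process and
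the reciprocal cash flow survives in law for gamma processes and for no other
noise (Theorems \ref{th:nec} and \ref{th:gamma}). For the L\'evy measure
$\theta a^{-1}e^{-a/z}da$ this symmetry yields the invariant law, and
\[
\Lambda=\theta\,
\frac{\int_{1-i\infty}^{1+i\infty}\psi'(s)\Gamma(s)z^{s}e^{-\theta\delta\psi(s)}ds}
{\int_{1-i\infty}^{1+i\infty}\Gamma(s)z^{s}e^{-\theta\delta\psi(s)}ds},
\qquad\psi=\Gamma'/\Gamma .
\]

Several of the tools are borrowed. The constant $1/e$ and the iteration that
produces it are classical in oscillation theory \cite{GL}. We use the bilinear
form of the theory of delay equations \cite{HL}, projective contraction in the
manner of \cite{Bi} and \cite{AGD}, and an anticipating adjoint process in the
spirit of \cite{DB}.

The closest predecessor of the gamma case is Dyson's disordered chain
\cite{Dy}, which amounts to the recurrence $x_{n}=x_{n-1}+a_{n}x_{n-2}$ with
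gamma coefficients. The matrices that correspond to longer lags are studied
numerically in \cite{GGGM}. Our symmetry is of Burke type, cf. \cite{OY}, and
its converse is related to the characterizations in \cite{CN} and \cite{PW}.
The change of measure in its proof is a predictable version of the
quasi-invariance of the gamma process \cite{TVY}.

\section{Setting of the problem}

Let $L$ be a real L\'evy process indexed by $\mathbb{R}$, with $L(0)=0$ and
L\'evy measure $\nu$. Let $(\mathcal{F}_{t})$ be the augmented filtration
generated by its increments. The increments before time $0$ serve only to
describe the stationary regime, and the controls that we construct do not use
them. Fix $\delta>0$ and $x>0$.

\bigskip

STATE EQUATION:
\begin{equation}
dX(t)=X(t-\delta)dL(t)-c(t)dt;\ t>0,\qquad X(t)=x;\ t\in[-\delta,0].
\label{state}
\end{equation}
This is the cash flow of the last section of \cite{AO} with constant
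coefficients, except that the jumps may be unbounded. It is solved step by step
on intervals of length $\delta$. Integrals $\int_{s}^{t}$ are over $(s,t]$.

We denote by $\mathcal{A}$ the set of progressively measurable, locally
integrable $c\geq0$ such that, almost surely, $X(t)>0$ for all $t$. For a
constant $\alpha>0$, the recursive utility with driver $-\alpha y+\ln c$ and
the value function are
\begin{equation}
J(c)=E\Big[\int_{0}^{\infty}e^{-\alpha t}\ln c(t)dt\Big],\qquad
\Phi_{\alpha}(x)=\sup_{c\in\mathcal{A}}J(c).
\end{equation}
We will use the following conditions.

\begin{description}
\item[$(H_{1})$] (Solvency) $L(t)=bt+L_{0}(t)$, where $L_{0}$ is a subordinator
without drift, possibly zero, and $b\delta\geq-1/e$.

\item[$(H_{2})$] (Noise with finite mean) $\nu\neq0$ and
$\int_{0}^{\infty}a\,\nu(da)<\infty$.
\end{description}

Under these conditions $J(c)$ is well defined in $[-\infty,\infty)$, as the
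proof of Theorem \ref{th:value} will show.

Under $(H_{1})$ all integrals are pathwise, and a change of variables removes a
negative drift. Put $\mu=0$ if $b\geq0$. If $b<0$, let $\mu$ be the root of
$\mu e^{-\mu\delta}=-b$ in $(0,1/\delta]$. Then
$S(t)=e^{\mu\delta}L(t)+\mu t$ is a subordinator. With a solution $X$ we
associate
\[
U(t)=U^{X}(t)=e^{\mu t}X(t),\qquad
K(t)=K^{X}(t)=U(t)-\mu\int_{t-\delta}^{t}U(s)ds .
\]
Equation (\ref{state}) becomes
\begin{equation}
dK(t)=U(t-\delta)dS(t)-e^{\mu t}c(t)dt,\qquad
U(t)=K(t)+\mu\int_{t-\delta}^{t}U(s)ds, \label{KU}
\end{equation}
with $K(0)=xe^{-\mu\delta}$. If $b\geq0$, then simply $K=U=X$ and $S=L$.

\begin{lemma}
\label{lem:comp} Assume $(H_{1})$. Let $K,U$ be locally bounded and satisfy,
for $t\geq t_{0}$,
\[
dK(t)\geq U(t-\delta)dS(t),\qquad U(t)\geq K(t)+\mu\int_{t-\delta}^{t}U(s)ds .
\]
If $K(t_{0})\geq0$ and $U\geq0$ on $[t_{0}-\delta,t_{0}]$, then
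$U(t)\geq K(t)\geq K(t_{0})$ for all $t\geq t_{0}$.
\end{lemma}

\begin{proof}
On $[t_{0},t_{0}+\delta]$ the function $K$ is nondecreasing, so
$U(t)\geq\mu\int_{t_{0}}^{t}U(s)ds$. Gronwall's inequality for the negative
part gives $U\geq0$, and then $U\geq K$. Repeat on the following intervals.
\end{proof}

\medskip

We write $X\preceq_{t}Y$ if $K^{X}(t)\leq K^{Y}(t)$ and $U^{X}\leq U^{Y}$ on
$[t-\delta,t]$. A solution with $c=0$ is called \emph{free}. By Lemma
\ref{lem:comp}, the order between two free solutions is preserved in time. The
lemma also shows that if $Y$ is the free continuation of a controlled solution
$X$ from time $t_{0}$, then $X\preceq_{t}Y$ for all $t\geq t_{0}$.

\section{A necessary and sufficient condition for admissibility}

\begin{theorem}
\label{th:adm} Let $L$ be any real L\'evy process. The set $\mathcal{A}$ of
admissible controls for (\ref{state}) is non-empty if and only if $(H_{1})$
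holds. In that case, for every bounded progressively measurable $\rho\geq0$,
the rule
\begin{equation}
c(t)=\rho(t)e^{-\mu t}K(t)
=\rho(t)\Big(X(t)-\mu\int_{t-\delta}^{t}e^{-\mu(t-s)}X(s)ds\Big) \label{rule}
\end{equation}
is admissible and keeps $K$ positive.
\end{theorem}

\begin{proof}
Assume $(H_{1})$. With the rule (\ref{rule}), the system (\ref{KU}) is linear
and is solved step by step. If $U\geq0$ on one interval of length $\delta$,
then $K(t)\exp(\int_{0}^{t}\rho(s)ds)$ is nondecreasing on the next. Since
$K(0)>0$, induction gives $U\geq K>0$.

Conversely, let $c\in\mathcal{A}$. Then $0<X(\delta)\leq x(1+L(\delta))$, so
$L(\delta)$ is bounded below. This holds only if $L(t)=bt+L_{0}(t)$ with
$L_{0}$ a driftless subordinator, and then $P(L_{0}(t)\leq\varepsilon)>0$ for
all $t,\varepsilon>0$. See Section 24 in \cite{Sa} for both facts.

Suppose that $b\delta<-1/e$. For each integer $j\geq2$ choose a positive path
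$X_{j}$ of $X$ in the event $\{L_{0}(j)\leq1/j\}$. On $[-\delta,j]$ we have
$\sup X_{j}\leq x+j^{-1}\sup X_{j}$, hence $X_{j}\leq2x$. Therefore
\[
0<X_{j}(j)\leq X_{j}(s)-|b|\int_{s-\delta}^{j-\delta}X_{j}(u)du+\frac{2x}{j};
\quad0\leq s\leq j .
\]
By Fatou's lemma, $y=\liminf_{j}X_{j}$ satisfies
\[
2x\geq y(s)\geq v(s):=|b|\int_{s-\delta}^{\infty}y(u)du;\quad s\geq0 .
\]
We have $v(0)>0$. If $v$ had a first zero $s_{1}$, then $y$ would vanish a.e.
on $(s_{1}-\delta,s_{1})$, although $y\geq v>0$ on $[0,s_{1})$. So $v$ is
positive and nonincreasing, and $-v'(s)\geq|b|v(s-\delta)$ for a.e.
$s\geq\delta$.

Put $\lambda_{0}=0$ and $\lambda_{k+1}=|b|e^{\lambda_{k}\delta}$. Since
$\lambda_{1}>0$ and $\lambda_{k+1}\geq e|b|\delta\lambda_{k}$, we have
$\lambda_{k}\to\infty$. By induction, $-v'\geq\lambda_{k}v$ a.e. on
$[k\delta,\infty)$. For $s\geq(k+1)\delta$ it follows that
\[
v(s)\geq|b|\int_{s-\delta}^{s-\delta/2}v(u)du
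\geq\tfrac{1}{2}|b|\delta e^{\lambda_{k}\delta/2}v(s),
\]
which is impossible for large $k$.
\end{proof}

\section{The stationary regime and the adjoint process}

From now on we assume $(H_{1})$ and $(H_{2})$. The letters $C$ and $\eta$
denote positive constants that depend only on $\delta$ and the law of $L$.

\subsection{The free cash flow}

A free solution is called \emph{regular} if it starts at a finite time $s_{0}$
from a positive constant history, or if it is defined on $\mathbb{R}$ and its
$U$ is positive and nondecreasing. In the second case we put $s_{0}=-\infty$.
We reserve the letter $Z$ for the free solution that starts at time $0$ from
the history $1$.

Let $n(t)$ be the least integer $n\geq1$ with $S(t)-S(t-(n-1)\delta)\geq1$, and
put
\[
G(t)=S(t+\delta)-S(t),\qquad
w(t)=\frac{G(t+\delta)}{e^{3}(1+G(t))(1+G(t+\delta))(1+G(t+2\delta))}.
\]
By $(H_{2})$, $n(t)$ and $G(t)$ have finite mean. The variables $w(t+3k\delta)$,
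$k\geq0$, are i.i.d. in $[0,1)$, have positive mean and are independent of
$\mathcal{F}_{t}$.

\begin{lemma}
\label{lem:reg} For a regular solution, $U$ and $K$ are positive and
nondecreasing, and for $t\geq s_{0}$
\begin{equation}
U(t+\delta)\leq e(1+G(t))U(t),\qquad K(t)\leq U(t)\leq(4n(t)+e)K(t).
\label{regbounds}
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $U$ is positive and nondecreasing on $[t-\delta,t]$. On
$[t,t+\delta]$ the function $V=U-U(t)$ solves
\[
dV(s)=\mu V(s)ds+\mu(U(t)-U(s-\delta))ds+U(s-\delta)dS(s),\qquad V(t)=0 .
\]
The last two terms are nonnegative, so $V$ is nondecreasing. Thus $U$ is
nondecreasing throughout. Hence $K$ is nondecreasing and
$U\geq K\geq(1-\mu\delta)U\geq0$. On $[t,t+\delta]$ we also have
$U(s)\leq(1+G(t))U(t)+\mu\int_{t}^{s}U(u)du$, and Gronwall's inequality gives
the first bound.

For $s_{0}\leq u\leq t$, (\ref{KU}) and $\mu\delta\leq1$ give
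$U(u)\leq K(t)+\frac{1}{2}U(u)+\frac{1}{2}U(u-\delta/2)$, that is,
\[
U(u)\leq2K(t)+U(u-\delta/2).
\]
Apply this at most $2n(t)$ times, starting from $u=t$. One possibility is that
we reach a time $u<s_{0}$, where
$U(u)\leq U(s_{0})=e^{\mu\delta}K(s_{0})\leq eK(t)$. Otherwise we reach
$u=t-n(t)\delta\geq s_{0}$, where
$K(t)\geq U(u)(S(t)-S(u+\delta))\geq U(u)$. This proves the last bound, and
with it $K>0$.
\end{proof}

\medskip

Given a regular solution $Y_{0}$ and any solution $Y$, let $\underline{r}(t)$
be the largest and $\overline{r}(t)$ the smallest number such that
\[
\underline{r}(t)Y_{0}\preceq_{t}Y\preceq_{t}\overline{r}(t)Y_{0}.
\]
When $\underline{r}(t)>0$ we put
$\omega^{Y,Y_{0}}(t)=\overline{r}(t)/\underline{r}(t)-1$.

\begin{lemma}
\label{lem:contr} If $Y$ is free from time $t$ on, then $\underline{r}$ is
nondecreasing and $\overline{r}$ is nonincreasing on $[t,\infty)$, and
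\[
(\overline{r}-\underline{r})(t+3\delta)\leq(1-w(t))(\overline{r}-\underline{r})(t).
\]
If $\underline{r}(t)>0$, the same inequality holds for $\omega^{Y,Y_{0}}$.
\end{lemma}

\begin{proof}
The monotonicity follows from Lemma \ref{lem:comp}. Put $t_{2}=t+2\delta$ and
$t_{3}=t+3\delta$. By (\ref{KU}) and (\ref{regbounds}),
\[
K^{Y_{0}}(t_{2})\geq U^{Y_{0}}(t)G(t+\delta)\geq w(t)U^{Y_{0}}(t_{3}).
\]
Let $D$ be a free solution with $0\preceq_{t}D$. On $[t_{2},t_{3}]$ we have
$U^{D}\geq K^{D}\geq K^{D}(t_{2})$ and
$K^{Y_{0}}\leq U^{Y_{0}}\leq U^{Y_{0}}(t_{3})$. Hence
\[
w(t)\frac{K^{D}(t_{2})}{K^{Y_{0}}(t_{2})}\,Y_{0}\preceq_{t_{3}}D .
\]
Apply this to $D=Y-\underline{r}(t)Y_{0}$ and to $D=\overline{r}(t)Y_{0}-Y$.
The two coefficients of $Y_{0}$ add up to $w(t)(\overline{r}-\underline{r})(t)$,
which proves the inequality. The last assertion follows because $\underline{r}$
is nondecreasing.
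\end{proof}

\medskip

We write $Y_{[t]}(s)=Y(t+s)/Y(t)$, $s\in[-\delta,0]$, for the normalized
segment of a positive solution.

\begin{lemma}
\label{lem:stat} Almost surely there is exactly one regular solution $\bar{X}$
on $\mathbb{R}$ with $\bar{X}(0)=1$. The segment $\bar{X}_{[t]}$ is
$\mathcal{F}_{t}$-measurable, $\ln\bar{X}$ has stationary increments, and
\begin{equation}
E[\omega^{\bar{X},Z}(t)]\leq Ce^{-\eta t};\quad t\geq0. \label{mix}
\end{equation}
Moreover $t^{-1}\ln Z(t)\to\Lambda:=E[\ln\bar{X}(1)]$ almost surely.
\end{lemma}

\begin{proof}
Let $Z_{k}$ start from the history $1$ at time $s=-k\delta$. The values of
$U^{Z_{k}}$ on $[s-\delta,s]$, and $K^{Z_{k}}(s)$, lie in
$[e^{\mu s-1},e^{\mu s}]$. So by (\ref{regbounds}), every regular solution $Y$
with $s_{0}\leq s-\delta$ satisfies
\[
\omega^{Y,Z_{k}}(s)\leq e\max\{4n(s)+e,\ e(1+G(s-\delta))\}.
\]
The right side is $\mathcal{F}_{s}$-measurable and integrable. By Lemma
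\ref{lem:contr}, for $t\geq s$ all the $\omega^{Y,Z_{k}}(t)$ are bounded by one
random variable whose mean is at most $Ce^{-\eta(t+k\delta)}$. For each $t$
these bounds tend to $0$ almost surely as $k\to\infty$.

Taking $Y=Z_{k'}$ with $k'>k$, we see that $\ln(Z_{k}/Z_{k}(0))$ converges
locally uniformly. The limit defines a regular solution $\bar{X}$ with adapted
segments. Taking for $Y$ any regular solution on $\mathbb{R}$ gives uniqueness,
and $k=0$ gives (\ref{mix}).

By uniqueness, $\bar{X}(t+\cdot)/\bar{X}(t)$ is a fixed functional of the
shifted noise. The increments of $\ln\bar{X}$ are therefore stationary and
ergodic, and they are integrable by (\ref{regbounds}). Since $U^{\bar{X}}$ is
monotone and $\bar{X}/Z$ stays between two positive random constants, the
ergodic theorem gives the last claim.
\end{proof}

\subsection{The adjoint process}

The image of $dL$ under $t\mapsto-t$ has the same law as $dL$. Let $\hat{X}$ be
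the solution of Lemma \ref{lem:stat} for this reflected noise, and put
\begin{equation}
p(t)=\hat{X}((-t-\delta)-);\quad t\in\mathbb{R}. \label{defp}
\end{equation}
Almost surely $L$ has no jump at $0$ and no two jumps at distance $\delta$.
Hence $p$ is a positive solution of the

\bigskip

PATHWISE ADJOINT EQUATION:
\begin{equation}
dp(t)=-p(t+\delta)dL(t+\delta),\qquad p(-\delta)=1. \label{adj}
\end{equation}
This is an anticipating counterpart of the time-advanced adjoint equation of
\cite{AO}. By Lemma \ref{lem:stat}, $q(t)=e^{-\mu t}p(t)$ is nonincreasing, the
ratios $p(s)/p(t)$ with $s\geq t$ depend only on the noise after time
$t+\delta$, and
\begin{equation}
E[\ln p(t)]=-\Lambda(t+\delta). \label{Elnp}
\end{equation}
For a solution $X$ define
\begin{equation}
W^{X}(t)=p(t)X(t)+\int_{t}^{t+\delta}p(s)X(s-\delta)dL(s). \label{defW}
\end{equation}
Since $p(s)X(s-\delta)dL(s)=q(s)U(s-\delta)(dS(s)-\mu ds)$, we also have
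\begin{equation}
W^{X}(t)=q(t)K(t)+\int_{t}^{t+\delta}U(s-\delta)
\{q(s)dS(s)+\mu(q(t)-q(s))ds\}. \label{Wpos}
\end{equation}
Thus $W^{X}(t)$ is linear in $X$ and nondecreasing for the order $\preceq_{t}$.

\begin{lemma}
\label{lem:budget} $W^{Y}$ is constant for every free solution $Y$ considered
above, and $W^{Z}=1$. For every $c\in\mathcal{A}$, almost surely,
\begin{equation}
W^{X}(t)=x-\int_{0}^{t}p(s)c(s)ds\geq0;\quad t\geq0. \label{budget}
\end{equation}
\end{lemma}

\begin{proof}
The processes $p$ and $X$ have no common jumps. The product rule and
(\ref{adj}) therefore give $dW^{X}(t)=-p(t)c(t)dt$. For the constant history,
$W^{X}(0)=x\,p(-\delta)=x$. It remains to prove the inequality.

Fix an integer $t_{0}\geq0$. Let $Y$ be the free continuation of $X$ from
$t_{0}$, and compare it with $Y_{0}=Z$. For $t\geq t_{0}$ we have
$\overline{r}(t)\geq X(t)/Z(t)>0$, and so by (\ref{Wpos})
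\[
W^{X}(t_{0})=W^{Y}(t)\geq\underline{r}(t)\geq-(\overline{r}-\underline{r})(t).
\]
The right side tends to $0$ by Lemma \ref{lem:contr}. Since $W^{X}$ is
nonincreasing, this proves (\ref{budget}).
\end{proof}

\medskip

For a normalized segment $\phi$ of a regular solution put
\begin{equation}
v(\phi)=\Big(1+\int_{0}^{\delta}\frac{p(s)}{p(0)}\phi(s-\delta)dL(s)\Big)^{-1},
\qquad m(\phi)=E[v(\phi)], \label{defm}
\end{equation}
where the expectation is taken with $\phi$ fixed. The random function $v$ is
independent of $\mathcal{F}_{0}$. For $Y=Z$ and $Y=\bar{X}$ let
$v^{Y}(t)=p(t)Y(t)/W^{Y}(t)$. By (\ref{defW}), (\ref{Wpos}), Lemma
\ref{lem:reg} and the monotonicity of $q$,
\begin{equation}
E[v^{Y}(t)\mid\mathcal{F}_{t}]=m(Y_{[t]}),\qquad
\frac{1}{1+G(t)}\leq v^{Y}(t)\leq\frac{U^{Y}(t)}{K^{Y}(t)}\leq4n(t)+e.
\label{vbounds}
\end{equation}
In particular $\bar{p}(t):=m(Z_{[t]})/Z(t)$ is a version of
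$E[p(t)\mid\mathcal{F}_{t}]$, and $E|\ln\bar{p}(t)|\leq C(1+t)$.

\section{Application to the consumption problem}

Define
\[
\ell=E[\ln m(\bar{X}_{[0]})-\ln v(\bar{X}_{[0]})],\qquad
h(t)=m(Z_{[t]})\frac{K^{Z}(t)}{U^{Z}(t)}=E[q(t)K^{Z}(t)\mid\mathcal{F}_{t}].
\]
Put $\rho_{0}=E[w(0)]/(3\delta)$, so that $e^{3\rho_{0}\delta}(1-E[w(0)])<1$.

\begin{theorem}
\label{th:value} Assume $(H_{1})$ and $(H_{2})$. Then $0<\ell<\infty$. Let
$c^{\ast}\in\mathcal{A}$ be given by (\ref{rule}) with
\[
\rho(t)=\min\{\rho_{0},\ \alpha/h(t)\}.
\]
There is a constant $C$, depending only on $\delta$ and the law of $L$, such
that for all $\alpha>0$ and $x>0$
\begin{equation}
\Phi_{\alpha}(x)-C\leq J(c^{\ast})\leq\Phi_{\alpha}(x) \label{nearopt}
\end{equation}
and
\begin{equation}
\Big|\Phi_{\alpha}(x)-\frac{\Lambda}{\alpha^{2}}
-\frac{\ln(\alpha x)-1+\delta\Lambda-\ell}{\alpha}\Big|\leq C. \label{expansion}
\end{equation}
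\end{theorem}

Multiplying $x$ by $e^{C\alpha}$ adds $C$ to $J(c^{\ast})$. So the rule
$c^{\ast}$ with capital $xe^{C\alpha}$ does at least as well as every
admissible control with capital $x$. If $b\geq0$ and
$\alpha\leq\rho_{0}/(1+E[G(0)])$, the rule is $c^{\ast}(t)=\alpha X(t)/m(Z_{[t]})$.

\medskip

\begin{proof}
We compare both $\Phi_{\alpha}(x)$ and $J(c^{\ast})$ with
\[
\bar{\Phi}=\frac{\ln(\alpha x)-1}{\alpha}
-\int_{0}^{\infty}e^{-\alpha t}E[\ln\bar{p}(t)]dt .
\]

\emph{Step 1. The upper bound.} Let $c\in\mathcal{A}$. Since $c$ is adapted,
(\ref{budget}) gives $E[\int_{0}^{\infty}\bar{p}(t)c(t)dt]\leq x$. From
$\ln u\leq u-1$ we get
\[
e^{-\alpha t}\ln c(t)\leq
e^{-\alpha t}\Big(\ln\frac{\alpha xe^{-\alpha t}}{\bar{p}(t)}-1\Big)
+\frac{\bar{p}(t)c(t)}{\alpha x}.
\]
The right side is integrable. Hence $J(c)$ is well defined and
$J(c)\leq\bar{\Phi}$.

\medskip

\emph{Step 2. The controlled segment stays close to the free one.} Let $X$
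correspond to $c^{\ast}$ and put $\omega(t)=\omega^{X,Z}(t)$, an adapted
process. We claim that
\begin{equation}
\sup_{t\geq0}E[\omega(t)]\leq C\alpha. \label{omega}
\end{equation}
By (\ref{vbounds}) and Jensen's inequality,
\begin{equation}
E[1/h(t)]\leq(1+E[G(0)])(4E[n(0)]+e), \label{hinv}
\end{equation}
so $E[\rho(t)]\leq C\alpha$.

Fix $t\geq0$ and let $Y$ be the free continuation of $X$ from $t$. Put
$R(s)=\int_{t}^{s}\rho(u)du$ for $s\geq t$, and $R(s)=0$ for $s<t$. Since $R$
is nondecreasing and $U^{X}>0$, the pair
$(e^{R}K^{X}-K^{Y},\,e^{R}U^{X}-U^{Y})$ satisfies the assumptions of Lemma
\ref{lem:comp}. Therefore $e^{-R(s)}Y\preceq_{s}X\preceq_{s}Y$, and
\[
1+\omega(s)\leq e^{R(s)}(1+\omega^{Y,Z}(s));\quad s\geq t .
\]
For $s\leq t+3\delta$ we have
$E[e^{R(s)}-1]\leq e^{3\rho_{0}\delta}E[R(s)]\leq C\alpha$. Taking $t=0$, where
$Y=xZ$, gives (\ref{omega}) on $[0,3\delta]$. For general $t$, Lemma
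\ref{lem:contr} and the independence of $w(t)$ and $\mathcal{F}_{t}$ give
\[
E[\omega(t+3\delta)]\leq C\alpha+e^{3\rho_{0}\delta}(1-E[w(0)])E[\omega(t)].
\]
The claim follows from the choice of $\rho_{0}$.

\medskip

\emph{Step 3. The lower bound.} Both $K^{X}(t)/K^{Z}(t)$ and $W^{X}(t)$ lie in
$[\underline{r}(t),\overline{r}(t)]$, where $X$ is compared with $Z$. Hence
\[
\chi(t):=\frac{K^{X}(t)}{K^{Z}(t)W^{X}(t)}
\in\Big[\frac{1}{1+\omega(t)},\,1+\omega(t)\Big].
\]
Since $h(t)=\bar{p}(t)e^{-\mu t}K^{Z}(t)$, (\ref{rule}) and (\ref{budget}) give
\[
c^{\ast}=\frac{\rho h}{\bar{p}}\chi W^{X},\qquad
-\frac{d}{dt}\ln W^{X}=\rho qK^{Z}\chi .
\]
Consequently
\begin{equation}
\ln c^{\ast}(t)=\ln\frac{x\rho(t)h(t)}{\bar{p}(t)}+\ln\chi(t)
-\int_{0}^{t}\rho(s)q(s)K^{Z}(s)\chi(s)ds. \label{lnc}
\end{equation}
We have $\ln(\rho h)\geq\ln\alpha-\alpha/(\rho_{0}h)$ and
$\ln\chi\geq-\omega$. Conditioning on $\mathcal{F}_{s}$, we also have
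\[
E[\rho(s)q(s)K^{Z}(s)\chi(s)]\leq E[\rho(s)h(s)(1+\omega(s))]
\leq\alpha(1+C\alpha).
\]
By (\ref{omega}) and (\ref{hinv}) we obtain
\[
E[\ln c^{\ast}(t)]\geq\ln(\alpha x)-\alpha t-E[\ln\bar{p}(t)]
-C\alpha-C\alpha^{2}t .
\]
Integration against $e^{-\alpha t}dt$ gives $J(c^{\ast})\geq\bar{\Phi}-2C$.
With Step 1 this proves (\ref{nearopt}), and shows that
$\Phi_{\alpha}(x)-\bar{\Phi}$ is bounded.

\medskip

\emph{Step 4. Evaluation of $\bar{\Phi}$.} Since $v^{Z}=pZ$, (\ref{Elnp}) gives
\[
E[\ln\bar{p}(t)]=-\Lambda(t+\delta)+\ell(t),\qquad
\ell(t)=E[\ln m(Z_{[t]})-\ln v^{Z}(t)].
\]
By stationarity, the same expectation with $\bar{X}$ in place of $Z$ equals
$\ell$, which is finite by (\ref{vbounds}). As for $\chi$, the ratio
$v^{\bar{X}}(t)/v^{Z}(t)$ and its reciprocal are at most
$1+\omega^{\bar{X},Z}(t)$. This bound is $\mathcal{F}_{t}$-measurable, so it
also holds for $m(\bar{X}_{[t]})/m(Z_{[t]})$ and its reciprocal. By (\ref{mix}),
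\[
|\ell(t)-\ell|\leq2E[\omega^{\bar{X},Z}(t)]\leq Ce^{-\eta t}.
\]
Substituting into $\bar{\Phi}$, we get (\ref{expansion}).

Finally, for $\phi=\bar{X}_{[0]}$ the integrand in (\ref{defm}) is positive and
is determined by the noise outside $(0,\delta]$. Given that noise, the integral
is not constant, because $\nu\neq0$. So $v(\bar{X}_{[0]})$ is not
$\mathcal{F}_{0}$-measurable, and the strict Jensen inequality gives $\ell>0$.
\end{proof}

\begin{remark}
\rm Let $b\geq0$ and $\alpha\leq\rho_{0}$, and consider the rule $c=\alpha X$,
which is optimal without delay. Step 2 and (\ref{lnc}) apply with
$\rho=\alpha$. Here $qK^{Z}\leq1$, $|\chi-1|\leq\omega$ and
$|\ln\chi|\leq\omega$, so
\[
\Phi_{\alpha}(x)-J(c)=\int_{0}^{\infty}e^{-\alpha t}E[h(t)-1-\ln h(t)]dt+O(1).
\]
By Step 4 this equals $\alpha^{-1}E[M-1-\ln M]+O(1)$, where
$M=m(\bar{X}_{[0]})<1$. Thus the undelayed rule wastes a fixed fraction of the
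capital as $\alpha\to0$.
\end{remark}

\section{The adjoint process and the reciprocal cash flow}

Without delay, the pathwise adjoint process is the reciprocal of the free cash
flow. For $\delta>0$ the ratios $p(s)/p(0)$ and $\bar{X}(s)/\bar{X}(0)$,
$s\in[-\delta,0]$, are independent, so we can only ask for equality in law:

\begin{description}
\item[$(R)$] (Reciprocity) The processes $(p(t)/p(0))_{t\in\mathbb{R}}$ and
$(1/\bar{X}(t))_{t\in\mathbb{R}}$ have the same law.
\end{description}

By (\ref{defp}) and stationarity, $(R)$ holds if and only if the law of the
random measure $d\ln\bar{X}$ is invariant under $t\mapsto-t$. We call $L$ a
\emph{gamma process} if
\begin{equation}
b=0,\qquad\nu(da)=\theta a^{-1}e^{-a/z}da;\ a>0,\qquad
\text{for some }\theta,z>0. \label{gamma}
\end{equation}

\subsection{A necessary condition}

\begin{theorem}
\label{th:nec} Assume $(H_{1})$ and $(H_{2})$. If $(R)$ holds, then $L$ is a
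gamma process.
\end{theorem}

\begin{proof}
Put $\Pi(t)=\bar{X}(t)/\bar{X}(t-\delta)$ and $\Pi=\Pi(0)$. The continuous part
of $d\ln\bar{X}$ is $b\,dt/\Pi(t)$. By $(R)$ it is also $b\,dt/\Pi(t+\delta)$.
If $b\neq0$, then $\Pi(\cdot)$ has period $\delta$. But it jumps up at each
jump time of $L$ and down $\delta$ later. Hence $b=0$, and $\bar{X}$ is
nondecreasing.

At a jump time $t$ put
\[
r_{t}=\frac{\Delta\bar{X}(t)}{\bar{X}(t-)}
=\frac{\bar{X}(t-\delta)}{\bar{X}(t-)}\Delta L(t)\leq\Delta L(t).
\]
All sums below run over jump times. For measurable $f\geq0$, the compensation
formula and then $(R)$ give
\begin{equation}
E\Big[\int f\Big(\frac{a}{\Pi},\Pi\Big)\nu(da)\Big]
=E\Big[\sum_{0<t\leq1}f\Big(r_{t},\frac{\bar{X}(t-)}{\bar{X}(t-\delta)}\Big)\Big]
=E\Big[\sum_{0<s\leq1}f\Big(r_{s},\frac{\bar{X}(s+\delta)}{\bar{X}(s)}\Big)\Big].
\label{palm}
\end{equation}

We now count pairs of jumps whose distance is just below $\delta$. Let $F\geq0$
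be continuous with compact support in $(0,\infty)^{2}\times[1,\infty)$. For
$0<\varepsilon<\delta$ put
\[
I_{\varepsilon}(F)=\frac{1}{\varepsilon}E\Big[\sum_{0<s\leq1}\
\sum_{s+\delta-\varepsilon<t<s+\delta}
F\Big(r_{s},r_{t},\frac{\bar{X}(t-)}{\bar{X}(s)}\Big)\Big].
\]
By stationarity we may restrict $t$, instead of $s$, to a unit interval. So by
$(R)$, $I_{\varepsilon}(F)$ does not change when the first two arguments of $F$
are exchanged. Compensating the sum over $t$, we get
\[
I_{\varepsilon}(F)=E\Big[\sum_{0<s\leq1}\frac{1}{\varepsilon}
\int_{0}^{\varepsilon}\!\!\int
F\Big(r_{s},\frac{a'\bar{X}(s-u)}{\bar{X}(s+\delta-u)},
\frac{\bar{X}(s+\delta-u)}{\bar{X}(s)}\Big)\nu(da')du\Big].
\]
Only values of $\Delta L(s)$ and $a'$ above a fixed positive number contribute,
so dominated convergence applies. Since $\bar{X}(s-)=\bar{X}(s)/(1+r_{s})$ and
$\bar{X}$ is continuous at $s+\delta$, (\ref{palm}) yields
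\[
\lim_{\varepsilon\to0}I_{\varepsilon}(F)
=E\Big[\iint F\Big(\frac{a}{\Pi},\frac{a'}{\Pi+a},\Pi\Big)\nu(da)\nu(da')\Big].
\]
It follows that, for almost every $y$ with respect to the law of $\Pi$, the
image of $\nu\otimes\nu$ under the bijection $(a,a')\mapsto(a/y,a'/(y+a))$ of
$(0,\infty)^{2}$ is symmetric. Since $\nu\otimes\nu$ is itself symmetric, this
says that it is invariant under
\[
T_{y}(a,a')=\Big(a+\frac{aa'}{y+a},\ a'-\frac{aa'}{y+a}\Big).
\]
There are arbitrarily large such $y$, because
$\Pi(\delta)\geq1+L(\delta)/\Pi(0)$, where $L(\delta)$ is unbounded and
independent of $\Pi(0)$.

Let $\varphi\in C_{c}^{\infty}((0,\infty)^{2})$. The map $T_{y}$ preserves
$a+a'$, and for $y\geq a+a'$ it changes each coordinate by a factor of at most
$2$. So the supports of $\varphi\circ T_{y}$ lie in one compact subset of
$(0,\infty)^{2}$ for large $y$. Letting $y\to\infty$ in
$\int y(\varphi\circ T_{y}-\varphi)d(\nu\otimes\nu)=0$, we obtain
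\[
\iint\Big(\frac{\partial\varphi}{\partial a}
-\frac{\partial\varphi}{\partial a'}\Big)\sigma(da)\sigma(da')=0,
\qquad\sigma(da)=a\,\nu(da).
\]
Take $\varphi(a,a')=f(a)f_{0}(a')$ with $\int f_{0}d\sigma=1$. Then
$\int f'd\sigma=\kappa\int fd\sigma$ for all $f\in C_{c}^{\infty}(0,\infty)$,
where $\kappa=\int f_{0}'d\sigma$. Hence $\sigma(da)=\theta e^{-\kappa a}da$.
Since $\nu$ is a non-zero L\'evy measure, $\theta$ and $\kappa$ are positive.
\end{proof}

\subsection{The solvable case}

Let $L$ be the gamma process (\ref{gamma}), which satisfies $(H_{1})$ and
$(H_{2})$. Under a reference probability $Q$, let $\{(s,r_{s})\}$ be a Poisson
point process on $(-\delta,\infty)\times(0,\infty)$ with intensity
$ds\,\nu(dr)$. The corresponding cash flow \emph{without} delay is
\[
\mathcal{E}(t)=\prod_{-\delta<s\leq t}(1+r_{s}).
\]
Put $\Sigma=\sum_{-\delta<s\leq0}r_{s}$ and $H_{0}=\mathcal{E}(0)-1-\Sigma\geq0$.
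Let $\pi$ be the law of the normalized segment $\mathcal{E}_{[0]}$ under
\begin{equation}
dQ_{0}=\frac{e^{-H_{0}/z}}{E_{Q}[e^{-H_{0}/z}]}\,dQ. \label{defpi}
\end{equation}

\begin{theorem}
\label{th:gamma} Let $L$ be the gamma process (\ref{gamma}) and let $\delta>0$.
Then $(R)$ holds and $\bar{X}_{[t]}$ has law $\pi$ for every $t$. The
quantities in Theorem \ref{th:value} are
\begin{align}
\Lambda&=\theta\,
\frac{\int_{1-i\infty}^{1+i\infty}\psi'(s)\Gamma(s)z^{s}e^{-\theta\delta\psi(s)}ds}
{\int_{1-i\infty}^{1+i\infty}\Gamma(s)z^{s}e^{-\theta\delta\psi(s)}ds},
\label{Lambda}\\
m(\phi)&=\int\frac{\pi(d\tilde{\phi})}{\langle\phi,\tilde{\phi}\rangle},\qquad
\ell=\iint\ln\big(m(\phi)\langle\phi,\tilde{\phi}\rangle\big)
\pi(d\phi)\pi(d\tilde{\phi}), \label{mell}
\end{align}
where $\psi=\Gamma'/\Gamma$ and
$\langle\phi,\tilde{\phi}\rangle=1-\int_{-\delta}^{0}\phi\,d(1/\tilde{\phi})$.
\end{theorem}

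\begin{proof}
\emph{Step 1. A change of measure creates the delay.} Fix $T>0$. For
$0\leq t\leq T$ put
\[
k(t)=\frac{\mathcal{E}(t-)}{\mathcal{E}(t-\delta)},\qquad
M(t)=\exp\Big(-\frac{1}{z}\sum_{0<s\leq t}(k(s)-1)r_{s}
+\theta\int_{0}^{t}\ln k(s)ds\Big).
\]
The process $k\geq1$ is predictable. By Frullani's formula,
\[
\int_{0}^{\infty}(1-e^{-(k-1)r/z})\nu(dr)=\theta\ln k .
\]
So $M$ is the stochastic exponential of the compensated Poisson integral of
$e^{-(k(t)-1)r/z}-1$. Each jump enters $k$ for a time of at most $\delta$.
Hence $M(t)\leq\mathcal{E}(T)^{\theta\delta}$, which is integrable because
$\int((1+r)^{\theta\delta}-1)\nu(dr)<\infty$. Thus $M$ is a martingale, and
$dQ_{T}=M(T)dQ_{0}$ defines a probability under which $\mathcal{E}_{[0]}$ has
law $\pi$.

By Girsanov's theorem for random measures (\cite{JS}, III.3.17), the point
process has the $Q_{T}$-compensator $\theta r^{-1}e^{-k(t)r/z}dr\,dt$ on
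$(0,T]$. The points $(t,k(t)r_{t})$ therefore have the deterministic
compensator $\nu(da)dt$. Hence they form a Poisson process independent of the
past at time $0$ (\cite{JS}, II.4.8), and
$L'(t)=\sum_{0<s\leq t}k(s)r_{s}$ is a gamma process. Since
\[
\Delta\mathcal{E}(t)=\mathcal{E}(t-)r_{t}=\mathcal{E}(t-\delta)\Delta L'(t),
\]
under $Q_{T}$ the process $\mathcal{E}$ is a free solution of the delay
equation, with an independent initial segment of law $\pi$.

\medskip

\emph{Step 2. The density is symmetric.} Let $H_{T}$ be the sum of
$\prod_{s\in A}r_{s}$ over all finite sets $A\subset(-\delta,T]$ of jump times
with at least two elements and diameter less than $\delta$. For $T=0$ this
agrees with $H_{0}$. Sorting the sets by their largest element gives
$H_{T}=H_{0}+\sum_{0<t\leq T}(k(t)-1)r_{t}$. So $dQ_{T}/dQ$ is a constant
multiple of
\[
\exp\Big(-\frac{H_{T}}{z}
+\theta\sum_{-\delta<s\leq T}\big|(s,s+\delta)\cap(0,T)\big|\ln(1+r_{s})\Big),
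\]
where $|\cdot|$ denotes length. Both this expression and the $Q$-law of the
points in $(-\delta,T)$ are invariant under the reflection
$s\mapsto T-\delta-s$. Hence their $Q_{T}$-law is invariant too.

In particular, the points in $(T-\delta,T)$ have the law of the mirror image of
the points in $(-\delta,0)$. The latter law is itself symmetric, by
(\ref{defpi}). So $\mathcal{E}_{[T]}$ has law $\pi$ under $Q_{T}$. As $T$ is
arbitrary, $\pi$ is invariant for the Markov process of normalized segments.

The two-sided stationary version of this process gives a positive nondecreasing
free solution on $\mathbb{R}$, driven by a gamma process. By the uniqueness in
Lemma \ref{lem:stat}, after normalization at time $0$ it has the law of
$\bar{X}$. The symmetry of all the $Q_{T}$ now gives $(R)$.

By (\ref{adj}), $1/v(\phi)=1-\int_{-\delta}^{0}\phi\,dp/p(0)$. By $(R)$, the
restriction of $p(0)/p$ to $[-\delta,0]$ has law $\pi$, and it is independent
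of $\bar{X}_{[0]}$. This proves (\ref{mell}).

\medskip

\emph{Step 3. The growth rate.} Write $\mathcal{E}=\mathcal{E}(0)$. By
stationarity,
\begin{equation}
\delta\Lambda=E_{Q_{0}}[\ln\mathcal{E}]
=\frac{E_{Q}[e^{\Sigma/z}e^{-\mathcal{E}/z}\ln\mathcal{E}]}
{E_{Q}[e^{\Sigma/z}e^{-\mathcal{E}/z}]}. \label{ratio}
\end{equation}
For $\operatorname{Re}s>0$, the exponential formula for Poisson processes and
Dirichlet's integral $\psi(s)=\int_{0}^{\infty}(e^{-r}-(1+r)^{-s})r^{-1}dr$ give
\[
E_{Q}[e^{\Sigma/z}\mathcal{E}^{-s}]
=\exp\Big(\theta\delta\int_{0}^{\infty}\big((1+r)^{-s}-e^{-r/z}\big)
\frac{dr}{r}\Big)=z^{-\theta\delta}e^{-\theta\delta\psi(s)}.
\]
Differentiation in $s$ gives
\[
E_{Q}[e^{\Sigma/z}\mathcal{E}^{-s}\ln\mathcal{E}]
=\theta\delta\,\psi'(s)z^{-\theta\delta}e^{-\theta\delta\psi(s)}.
\]
Now insert
\[
e^{-\mathcal{E}/z}=\frac{1}{2\pi i}\int_{1-i\infty}^{1+i\infty}
\Gamma(s)z^{s}\mathcal{E}^{-s}ds
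\]
in the numerator and the denominator of (\ref{ratio}). Fubini's theorem
applies, since $\Gamma$ is integrable on this line and the two expectations
above are finite at $s=1$. We obtain (\ref{Lambda}).
\end{proof}

\medskip

At $\delta=0$ the right side of (\ref{Lambda}) reduces to
$\int_{0}^{\infty}\ln(1+a)\nu(da)$, the growth rate of the cash flow without
delay.

\end{document}
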